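# Asymptotic equivalence of sparse Gaussian longitudinal data and white noise, with exact smoothness thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel estimators of the mean and covariance of sparse longitudinal data are known to behave as they would for independent data. We ask whether the whole experiment can be replaced by an independent-noise model. We consider $n$ independent Gaussian random functions on $[0,1]^d$, each observed with Gaussian error at a bounded random number of random points. The design law is known and has densities bounded away from zero and infinity. The mean, the covariance and the error variance are unknown, and the first two lie in Hölder balls of orders $\alpha$ and $\beta$.

We prove that the data are asymptotically equivalent, in the sense of Le Cam, to the Gaussian white noise model driven by the root density of a subject if and only if $\alpha>d/2$ and $\beta>d$. Under these conditions the data are as informative as three independent white noise regressions, up to constant factors in the sample size. For continuous design densities we also obtain, at interior points off the diagonal, a covariance estimator with the bias of a kernel smoother. Its asymptotic variance is at most $\{(1-\rho^2)/(1+\rho^2)\}^2$ times the usual one, where $\rho$ is the correlation of the two measurements.

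*Keywords:* Asymptotic equivalence; Covariance function; Functional data; Le Cam distance; Longitudinal data; Within-subject correlation

## 1. Introduction

Many studies record a curve or an image for each of a large number of subjects. The record is modelled as a random function on a bounded domain, and the first objects to be estimated are its mean and covariance. In a longitudinal study each function is seen only at a few scattered points and with error, so these objects must be estimated by pooling the subjects [22].

The pooled measurements are correlated within subjects, but this matters little to a smoother. Lin and Carroll [14] discussed the phenomenon for kernel regression. Yao [21] gave conditions on the sampling plan under which kernel estimators of the mean and of the covariance surface have the same normal limits as for independent data. Later work obtained uniform rates [13], limit laws from sparse to dense designs [23], minimax rates [6,20], and inference for the covariance [5]. Wang [19] showed that the correlation can be used to reduce the variance of a mean estimator. Each of these results concerns particular estimators or particular losses.

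Le Cam's theory [12] compares two models in all decision problems with bounded loss at once. Equivalence to white noise is known for regression [1,2,11,17], density estimation [16], stationary and locally stationary Gaussian series [4,10], and functional linear regression [15]. We know of no such result for the covariance of longitudinal data. The couplings used for non-Gaussian likelihoods in [11,16] cut the domain into small pieces that carry independent information. That device is not available here. A subject with three visits carries correlated information about three distant points of the covariance surface, so the information operator is not local.

The contribution of this paper is an equivalence theorem for the mean, covariance and error variance jointly, together with its converse. We assume Gaussian data, a bounded number of visits, and a known design with densities bounded above and below. For a $d$-dimensional domain, equivalence holds exactly when the mean has Hölder smoothness $\alpha>d/2$ and the covariance has smoothness $\beta>d$. The thresholds do not depend on the number of visits, provided two visits are possible. They are not lowered by the positive definiteness of the covariance. Twice differentiable means and covariances on an interval, the usual setting, lie well inside the range of equivalence.

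The proof represents each subject as a diffusion whose drift is nearly linear in the parameter. This turns covariance estimation into a Gaussian regression with a random design that evolves in an artificial time. At every instant we replace the design by a nearby isometry, and a single application of Girsanov's theorem bounds the total error.

Several ingredients are borrowed.

- The diffusion is Föllmer's [9]. Eldan, Mikulincer and Zhai [8] combined such embeddings across observations to prove central limit theorems, and Dalalyan and Reiß [7] studied equivalence for ergodic diffusions.
- Orthogonalizing a random design from coarse to fine scales is due to Reiß [17].
- Globalization by sample splitting follows Nussbaum [16].
- The converse adapts the sign-guessing problems of [1,3] to rank-one covariances.

Section 2 proves the local and global equivalence. Section 3 gives applications to mean and covariance estimation. Section 4 proves the converse, and Section 5 discusses the scope of the results.

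## 2. General results of asymptotic equivalence for random design

Let $\mathcal T=[0,1]^d$. For independent and identically distributed subjects we observe $N_i$, $T_i=(T_{i1},\dots,T_{iN_i})$ and
$$
Y_{ij}=X_i(T_{ij})+\varepsilon_{ij},\qquad j=1,\dots,N_i,\quad i=1,\dots,n. \tag{1}
$$
The following assumptions are in force throughout.

**(A1.1)** $N_i$ takes values in $\{1,\dots,m\}$ with probabilities $\pi_k$, where $m\ge2$ and $\pi_m>0$.

**(A1.2)** Given $N_i=k$, the vector $T_i$ has a density $f_k$ on $\mathcal T^k$ that is bounded away from zero and infinity. The $\pi_k$ and $f_k$ are known and do not depend on $n$.

**(A2)** $X_i$ is a Gaussian process with mean $\mu$ and covariance $C$, and $\varepsilon_{ij}\sim N(0,\sigma^2)$. The process, the individual errors and the design $(N_i,T_i)$ are mutually independent.

The times of a subject may be dependent, and $f_k$ need not be smooth.

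Let $\|\cdot\|_\alpha$ denote the Hölder norm. It bounds the derivatives up to the largest integer order $l<\alpha$, and the $(\alpha-l)$-Hölder constants of those of order $l$. Fix $L>0$ and $0<\sigma_0\le\sigma_1$. Put $V(t)=C(t,t)+\sigma^2$ and
$$
\Theta=\{\theta=(\mu,V,C):\ \|\mu\|_\alpha\le L,\ \ \|C\|_\beta\le L,\ \ C\text{ a covariance function},\ \ \sigma_0\le\sigma\le\sigma_1\}.
$$
The smoothness condition is

**(B)** $\alpha>d/2$ and $\beta>d$, that is, $\gamma:=\min\{\alpha/d,\ \beta/(2d)\}>1/2$.

We regard $\Theta$ as a subset of $\mathcal H=L^2(\mathcal T)\times L^2(\mathcal T)\times L^2_{\rm sym}(\mathcal T^2)$, with norm $\|\cdot\|_2$. The largest of the three supremum norms is written $\|\cdot\|_\infty$. The set $\Theta$ is totally bounded in this norm. Euclidean and Frobenius norms are written $|\cdot|$. The letter $c$ denotes positive constants that do not depend on $n$ or on points of $\Theta$.

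For $g=(g_1,g_2,g_3)\in\mathcal H$ and a design $T$, let $g(T)$ be the vector with entries $g_1(T_j)$. Let $g[T]$ be the symmetric matrix with diagonal entries $g_2(T_j)$ and off-diagonal entries $g_3(T_j,T_l)$. Given the design, the responses of a subject are $N(\theta(T),\theta[T])$. The eigenvalues of $\theta[T]$ lie in $[\sigma_0^2,\ mL+\sigma_1^2]$.

For $\theta_0\in\Theta$ put
$$
a_g=\theta_0[T]^{-1/2}g(T),\qquad B_g=\theta_0[T]^{-1/2}g[T]\,\theta_0[T]^{-1/2}.
$$
The Fisher information of one subject is the quadratic form
$$
\mathcal I_0(g)=E|a_g|^2+\tfrac12E|B_g|^2,\qquad c^{-1}\|g\|_2^2\le\mathcal I_0(g)\le c\|g\|_2^2. \tag{2}
$$
The two bounds follow from (A1.1), (A1.2) and the eigenvalue bounds. We write $\mathcal I_0(g,v)$ for the associated bilinear form.

Three experiments are compared.

- $\mathcal E_n$ is the longitudinal experiment (1).
- $\mathcal S_n(\theta_0)$ is the Gaussian shift in which one observes a Gaussian process $\{Z(v):v\in\mathcal H\}$ with mean $\sqrt n\,\mathcal I_0(\theta-\theta_0,v)$ and covariance $\mathcal I_0$.
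- $\mathcal G_n$ is the white noise model with drift $2\sqrt n\,q_\theta$. Here $q_\theta^2$ is the density of one subject's data $(N,T,Y)$ with respect to the product $\nu$ of counting and Lebesgue measures. One observes $2\sqrt n\int\phi\,q_\theta\,d\nu+W(\phi)$ for all $\phi\in L^2(\nu)$, where $W$ is standard white noise.

For experiments $\mathcal A=\{P_\theta\}$ and $\mathcal B=\{Q_\theta\}$, the deficiency $\delta(\mathcal A,\mathcal B)$ is the infimum, over Markov kernels $\mathsf K$, of $\sup_\theta d_{TV}(\mathsf KP_\theta,Q_\theta)$. The Le Cam distance $\Delta$ is the larger of the two deficiencies. We use the following standard facts [12].

- For a loss with values in $[0,1]$, every risk function available in $\mathcal B$ can be matched in $\mathcal A$ to within $\delta(\mathcal A,\mathcal B)$.
- Passing to a sufficient statistic costs nothing in $\Delta$.
- Adjoining the same independent experiment to both sides does not increase $\Delta$.

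### 2.1. Local asymptotic equivalence

Let $\mathcal H_j\subset\mathcal H$, $j\ge0$, consist of triples of piecewise polynomials of degree at most $\lceil\max(\alpha,\beta)\rceil$ in each variable. The first two components use the dyadic cubes of side $4^{-j}$, and the third uses those of side $2^{-j}$. These spaces are nested. Let $\Pi_j$ be the $L^2$ projection onto $\mathcal H_j$, and put $p_j=4^{jd}$. Then $\dim\mathcal H_j\le cp_j$. Scaling and Taylor expansion on each cube give
$$
\|v\|_\infty^2\le cp_j\|v\|_2^2\ \ (v\in\mathcal H_j),\qquad
\|\Pi_jg\|_\infty\le c\|g\|_\infty,\qquad
\sup_{\theta\in\Theta}\|\theta-\Pi_j\theta\|_\infty\le cp_j^{-\gamma}. \tag{3}
$$

**Theorem 1.** *Assume (A1.1)–(A2) and (B), and let $\varrho>1/4$. There are $c,\kappa>0$ such that, for all $n$ and all $\theta_0\in\Theta$,*
$$
\Delta(\mathcal E_n,\mathcal S_n(\theta_0))+\Delta(\mathcal G_n,\mathcal S_n(\theta_0))\le cn^{-\kappa}
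$$
*on the parameter set $\{\theta\in\Theta:\|\theta-\theta_0\|_\infty\le n^{-\varrho}\}$.*

The proof needs a deterministic lemma, which is a block form of the Gram–Schmidt argument of [17]. It gives an isometry whose error on a coarse subspace is unaffected by the finer ones.

**Lemma 1.** *Let $\{0\}=\mathcal H_{-1}\subset\mathcal H_0\subset\dots\subset\mathcal H_J$ be Euclidean spaces with norm $\|\cdot\|$. Let $\Phi$ be a linear map from $\mathcal H_J$ into another Euclidean space such that*
$$
\big||\Phi v|^2-\|v\|^2\big|\le\eta_j\|v\|^2\quad(v\in\mathcal H_j),\qquad \eta_j\le1/4,\quad 0\le j\le J. \tag{4}
$$
*Then there is a linear isometry $U$ between the same spaces, depending continuously on $\Phi$, with*
$$
|(\Phi-U)v|\le5\sum_{j=0}^J\eta_j\operatorname{dist}(v,\mathcal H_{j-1}),\qquad v\in\mathcal H_J.
$$

**Proof.** Let $\mathcal D_j=\mathcal H_j\ominus\mathcal H_{j-1}$, and let $Q_{j-1}$ be the orthogonal projection onto $\Phi\mathcal H_{j-1}$. For $w\in\mathcal D_j$ and $u\in\mathcal H_{j-1}$, condition (4) gives
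$$
|\langle\Phi w,\Phi u\rangle|\le\eta_j\|w\|\|u\|\le2\eta_j\|w\|\,|\Phi u|.
$$
Hence $|Q_{j-1}\Phi w|\le2\eta_j\|w\|$.

Let $R_j$ be the restriction of $(I-Q_{j-1})\Phi$ to $\mathcal D_j$. Its singular values lie in $[1-3\eta_j,1+3\eta_j]$. So $U_j=R_j(R_j^*R_j)^{-1/2}$ is an isometry within $3\eta_j$ of $R_j$, and within $5\eta_j$ of $\Phi$ on $\mathcal D_j$.

The range of $U_j$ lies in $\Phi\mathcal H_j\ominus\Phi\mathcal H_{j-1}$, and these spaces are mutually orthogonal. Thus $U=\bigoplus_jU_j$ is an isometry. Finally, the component of $v$ in $\mathcal D_j$ has norm at most $\operatorname{dist}(v,\mathcal H_{j-1})$. □

**Proof of Theorem 1.** We may assume that $n$ is large. Put $r=n^{-\varrho}$ and $g=\theta-\theta_0$. By (3),
$$
\|g-\Pi_jg\|_\infty\le c\min(r,p_j^{-\gamma}). \tag{5}
$$
Write $a_{v,i}$ and $B_{v,i}$ for $a_v$ and $B_v$ evaluated at $T_i$, and abbreviate $a_i=a_{g,i}$, $B_i=B_{g,i}$. Then $|a_i|+|B_i|\le cr$.

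*Step 1. The subjects as diffusions.* Given the design, the standardized vector
$$
\tilde Y_i=\theta_0[T_i]^{-1/2}\{Y_i-\theta_0(T_i)\}
$$
is $N(a_i,I+B_i)$. For $0\le\tau\le1$ put $x_i(\tau)=\tau\tilde Y_i+x_i^\circ(\tau)$, where the $x_i^\circ$ are independent standard Brownian bridges in $\mathbb R^{N_i}$, generated independently of the responses. Since $x_i(1)=\tilde Y_i$, observing the design and $x=(x_1,\dots,x_n)$ is equivalent to $\mathcal E_n$. Denote their joint law by $\mathbb P_\theta$. We use the filtration of $x$, with the design included at time zero.

Under $\mathbb P_{\theta_0}$, the process $x$ is a standard Brownian motion in $\mathbb R^{N_+}$, where $N_+=\sum_iN_i$. The density $d\mathbb P_\theta/d\mathbb P_{\theta_0}$ depends on the path only through $x(1)$. By the Markov property, the density process at time $\tau$ is therefore the ratio of the two marginal densities of $x(\tau)$.

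Under $\mathbb P_\theta$, given the design, $x_i(\tau)\sim N(\tau a_i,\ \tau(I+\tau B_i))$. The gradient of the log ratio is thus $b=(b_1,\dots,b_n)$ with
$$
b_i(\tau)=(I+\tau B_i)^{-1}\{a_i+B_ix_i(\tau)\}.
$$
Itô's formula gives
$$
\frac{d\mathbb P_\theta}{d\mathbb P_{\theta_0}}=\exp\Big\{\int_0^1b\cdot dx-\frac12\int_0^1|b|^2d\tau\Big\}, \tag{6}
$$
and $x-\int b\,d\tau$ is a Brownian motion under $\mathbb P_\theta$.

Put $\xi_i(\tau)=x_i(\tau)/\sqrt\tau$. For $v\in\mathcal H$ define
$$
v^\tau=(v_1,\sqrt\tau\,v_2,\sqrt\tau\,v_3),\qquad
\Phi_\tau v=n^{-1/2}\big(a_{v,i}+B_{v,i}\,\xi_i(\tau)\big)_{i\le n}\in\mathbb R^{N_+}.
$$
The $i$th block of $\sqrt n\,\Phi_\tau g^\tau$ is $a_i+B_ix_i(\tau)$. Since $|(I+\tau B_i)^{-1}-I|\le cr$,
$$
E_\theta|b(\tau)-\sqrt n\,\Phi_\tau g^\tau|^2\le cnr^4. \tag{7}
$$

*Step 2. Replacing the design by an isometry.* Give $\mathcal H$ the Hilbert norm
$$
\|v\|_0^2=E|a_v|^2+E|B_v|^2.
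$$
It is equivalent to $\|\cdot\|_2$ by (2), and
$$
\int_0^1\|v^\tau\|_0^2\,d\tau=\mathcal I_0(v). \tag{8}
$$
Choose $J$ with $p_J\asymp n^{1/2+1/(4\gamma)}$. By (B), this exponent is less than one, and $np_J^{-2\gamma}\le cn^{1/2-\gamma}\to0$.

Fix $\tau\in(0,1]$. We claim that, with $\mathbb P_\theta$-probability at least $1-cn^{-10}$, the map $\Phi_\tau$ satisfies (4) for the norm $\|\cdot\|_0$ with
$$
\eta_j=c\big(r+\sqrt{p_j/n}\,\log^2n\big). \tag{9}
$$
To see this, consider the independent quadratic forms
$$
G_i(v)=|a_{v,i}+B_{v,i}\xi_i|^2\,1\{|\xi_i|\le\log n\}.
$$
Given the design, $\xi_i$ is Gaussian with mean $O(r)$ and covariance $I+O(r)$. The probability that any truncation is active is therefore at most $cn\exp(-c^{-1}\log^2n)$. For the same reason,
$$
E_\theta\{G_i(v)\mid N_i,T_i\}=\{1+O(r)\}\,(|a_{v,i}|^2+|B_{v,i}|^2).
$$
So $|E_\theta G_i(v)-\|v\|_0^2|\le cr\|v\|_0^2$. By (3), $0\le G_i(v)\le cp_j(\log n)^2\|v\|_0^2$ on $\mathcal H_j$.

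The matrix Bernstein inequality [18] states that independent, centred, symmetric $p\times p$ matrices $A_i$ with $\|A_i\|\le R$ and $\|\sum EA_i^2\|\le s^2$ satisfy
$$
P\Big(\Big\|\sum A_i\Big\|\ge y\Big)\le2p\exp\{-y^2/(2s^2+2Ry/3)\}.
$$
Apply it on $\mathcal H_j$ to $A_i=(G_i-E_\theta G_i)/n$. Both $R$ and $s^2$ are at most $cp_j(\log n)^2/n$. With $y=\sqrt{p_j/n}\log^2n$, the bound is at most $cn\exp(-c^{-1}\log^2n)$. A union bound over $j\le J$ proves the claim.

For large $n$ all the $\eta_j$ in (9) are below $1/4$, and $\dim\mathcal H_J\le n\le N_+$. Let $U_\tau:\mathcal H_J\to\mathbb R^{N_+}$ be the isometry of Lemma 1 when (4) holds, and a fixed isometry otherwise. It is a Borel function of the design and $\xi(\tau)$, so it is progressively measurable. It does not depend on $\theta$.

Put $\bar g=\Pi_Jg$. By (5),
$$
nE_\theta|\Phi_\tau(g^\tau-\bar g^\tau)|^2\le cn^{1/2-\gamma},\qquad
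\operatorname{dist}(\bar g^\tau,\mathcal H_{j-1})\le c\min(r,p_j^{-\gamma}).
$$
Since $\gamma>1/2$, we have $p\min(r^2,p^{-2\gamma})\le r^{2-1/\gamma}$ for every $p>0$. When (4) holds, Lemma 1 therefore gives
$$
n|(\Phi_\tau-U_\tau)\bar g^\tau|^2\le cn\Big\{\sum_{j\le J}\eta_j\min(r,p_j^{-\gamma})\Big\}^2\le c\,(nr^4+r^{2-1/\gamma})\log^6n.
$$
The fourth moment of $|(\Phi_\tau-U_\tau)\bar g^\tau|$ is bounded. By the Cauchy–Schwarz inequality, the exceptional event contributes at most $cn^{-4}$ to the expectation of the left side.

We combine these bounds with (7) and use $\varrho>1/4$ and $\gamma>1/2$. For some $\kappa>0$, uniformly in $\tau$, $\theta$ and $\theta_0$,
$$
E_\theta|b(\tau)-\sqrt n\,U_\tau\bar g^\tau|^2\le cn^{-2\kappa}. \tag{10}
$$

*Step 3. An exactly Gaussian experiment.* Put $\bar W(\tau)=\int_0^\tau U_u^*\,dx(u)$. Since $U_u^*U_u=I$, Lévy's characterization shows that under $\mathbb P_{\theta_0}$ this is a standard Brownian motion in $(\mathcal H_J,\|\cdot\|_0)$. By (8),
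$$
\zeta(v)=\int_0^1\langle v^\tau,d\bar W(\tau)\rangle_0,\qquad v\in\mathcal H_J,
$$
is then a centred Gaussian linear form with covariance $\mathcal I_0$. Define probability measures $\mathbb Q_\theta$ by
$$
\frac{d\mathbb Q_\theta}{d\mathbb P_{\theta_0}}=\exp\Big\{\sqrt n\,\zeta(\bar g)-\frac n2\mathcal I_0(\bar g)\Big\}. \tag{11}
$$

The right side of (11) is the right side of (6) with $b$ replaced by $\sqrt n\,U_\tau\bar g^\tau$. Take the logarithm of the ratio of (6) to (11). Under $\mathbb P_\theta$, its stochastic integral with respect to $x-\int b\,d\tau$ has mean zero. Hence
$$
\mathrm{KL}(\mathbb P_\theta\,\|\,\mathbb Q_\theta)=\frac12\int_0^1E_\theta|b(\tau)-\sqrt n\,U_\tau\bar g^\tau|^2d\tau\le cn^{-2\kappa}.
$$
By Pinsker's inequality, $\Delta(\mathcal E_n,\{\mathbb Q_\theta\})\le cn^{-\kappa}$.

By (11), $\zeta$ is sufficient for $\{\mathbb Q_\theta\}$. Under $\mathbb Q_\theta$ it is Gaussian with mean $\sqrt n\,\mathcal I_0(\bar g,\cdot)$ and covariance $\mathcal I_0$. Now consider $\mathcal S_n(\theta_0)$ with the shift $g$ replaced by $\bar g$. The restriction of $Z$ to $\mathcal H_J$ is sufficient there and has the same law as $\zeta$. So these two experiments are exactly equivalent.

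Changing $\bar g$ back to $g$ costs at most $\{n\mathcal I_0(g-\bar g)\}^{1/2}\le cn^{(1/2-\gamma)/2}$ in total variation. This proves the bound for $\mathcal E_n$, after decreasing $\kappa$ if necessary.

*Step 4. The white noise model.* The score of one subject in the direction $g$ is
$$
\ell_g=a_g^{\mathsf T}\tilde Y+\tfrac12(\tilde Y^{\mathsf T}B_g\tilde Y-\operatorname{tr}B_g),
$$
and $\int q_{\theta_0}^2\ell_g^2\,d\nu=\mathcal I_0(g)$. The square root of a $k$-variate normal density is a smooth $L^2(\mathbb R^k)$-valued function of the mean and covariance. Its second derivatives are bounded on compact sets of nonsingular parameters. Taylor expansion for each design gives
$$
\|2q_\theta-2q_{\theta_0}-q_{\theta_0}\ell_g\|_{L^2(\nu)}\le c\|g\|_\infty^2. \tag{12}
$$
After the known drift $2\sqrt n\,q_{\theta_0}$ is subtracted, $\mathcal G_n$ is thus within $c\sqrt n\,r^2$ of white noise with drift $\sqrt n\,q_{\theta_0}\ell_g$. In that model, the observations at the functions $q_{\theta_0}\ell_v$, $v\in\mathcal H$, are sufficient and form $\mathcal S_n(\theta_0)$. This step does not use (B). □

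### 2.2. Global asymptotic equivalence

Let $\mathcal W_n$ be the experiment of observing $\theta$ in standard white noise on $\mathcal H$, with noise level $n^{-1/2}$. It consists of three independent homoscedastic regressions: two on $\mathcal T$, for $\mu$ and $V$, and one for $C$ on $\mathcal T^2$ with mirror points identified.

**Lemma 2.** *Let $0<\varrho<\gamma/(2\gamma+1)$. In each of $\mathcal E_n$ and $\mathcal W_n$ there is an estimator $\hat\theta$, taking finitely many values in $\Theta$, such that*
$$
\sup_{\theta\in\Theta}P_\theta(\|\hat\theta-\theta\|_\infty>n^{-\varrho})\le c/n.
$$

**Proof.** Take $p_j\asymp n^{1/(2\gamma+1)}$. Choose an orthonormal basis of $\mathcal H_j$ whose elements have one nonzero component, supported on one cube or on a pair of mirror cubes.

Put $\vartheta=\theta+(0,\mu^2,\mu\otimes\mu)$. The conditional means of $Y_{i1}$, $Y_{i1}^2$ and $Y_{i1}Y_{i2}$ are the three components of $\vartheta$, evaluated at $T_{i1}$ or $(T_{i1},T_{i2})$. Multiply each of these variables by a basis function and by $1\{N_i=m\}/\pi_m$, and divide by the corresponding marginal density of $f_m$. Averaging over subjects gives unbiased estimates of the coefficients of $\Pi_j\vartheta$.

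For $q\ge2$, each summand has $q$th absolute moment at most $c_qp_j^{q/2-1}$. By Rosenthal's inequality, each estimation error has $q$th absolute moment at most $c_qn^{-q/2}$. Fix a small $\iota>0$ and take $q$ large. With probability at least $1-c/n$, all the errors are at most $n^{-1/2+\iota}$. The resulting estimator $\hat\vartheta$ then satisfies
$$
\|\hat\vartheta-\Pi_j\vartheta\|_\infty\le c\sqrt{p_j}\,n^{-1/2+\iota}.
$$

Let $\hat\mu$ be the first component of $\hat\vartheta$, and put $\tilde\theta=\hat\vartheta-\Pi_j(0,\hat\mu^2,\hat\mu\otimes\hat\mu)$. On the same event, (3) gives
$$
\|\tilde\theta-\theta\|_\infty\le cn^{-\gamma/(2\gamma+1)+\iota}.
$$
Let $\hat\theta$ be a nearest point to $\tilde\theta$ in a finite $n^{-1}$-net of $\Theta$. In $\mathcal W_n$, take for $\tilde\theta$ the projection of the observation onto $\mathcal H_j$ and argue in the same way. □

**Theorem 2.** *Under (A1.1)–(A2) and (B), $\Delta(\mathcal E_n,\mathcal G_n)\to0$ on $\Theta$.*

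**Proof.** By (B) we can choose $\varrho<\gamma/(2\gamma+1)$ and $\lambda<1$ with $\lambda\varrho>1/4$. Put $n'=\lceil n^\lambda\rceil$ and write $\mathcal E_n=\mathcal E_{n'}\otimes\mathcal E_{n-n'}$.

Keep the first factor and compute $\hat\theta$ from it. Outside an event of probability $c/n'$, we have $\|\hat\theta-\theta\|_\infty\le n^{-\lambda\varrho}$. Apply to the second factor a kernel from Theorem 1, with centre $\hat\theta$ and exponent $\lambda\varrho$. Only finitely many kernels are involved, and the construction works in both directions. Thus, for some $\kappa>0$,
$$
\Delta(\mathcal E_n,\ \mathcal E_{n'}\otimes\mathcal G_{n-n'})\le cn^{-\kappa}. \tag{13}
$$

Fix a large $n_*$. Apply (13) to $\mathcal E_{n'}$, and continue until the longitudinal factor has size $l\le n_*$. Every size to which (13) is applied exceeds $n_*$, and the sizes at least halve at each stage. Also $\mathcal G_a\otimes\mathcal G_b$ is equivalent to $\mathcal G_{a+b}$ by sufficiency. Summing the errors gives
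$$
\Delta(\mathcal E_n,\ \mathcal E_l\otimes\mathcal G_{n-l})\le cn_*^{-\kappa},\qquad l\le n_*. \tag{14}
$$

The set $\{q_\theta:\theta\in\Theta\}$ is totally bounded in $L^2(\nu)$. Least squares over finite nets that are refined slowly enough therefore gives an estimator $\check\theta$ in $\mathcal G_{n-l}$ with
$$
\sup_\theta E_\theta\|q_{\check\theta}-q_\theta\|_{L^2(\nu)}\to0.
$$
Simulating either $\mathcal E_l$ or $\mathcal G_l$ at the parameter $\check\theta$ incurs a total variation error of at most $c\sqrt{n_*}\,E_\theta\|q_{\check\theta}-q_\theta\|_{L^2(\nu)}$. So both $\mathcal E_l\otimes\mathcal G_{n-l}$ and $\mathcal G_n$ are within $o(1)$ of $\mathcal G_{n-l}$.

By (14), $\limsup_n\Delta(\mathcal E_n,\mathcal G_n)\le cn_*^{-\kappa}$. Let $n_*\to\infty$. □

## 3. Applications to mean and covariance estimation

### 3.1. Comparison with independent data

The information form $\mathcal I_0$ retains the within-subject correlation. The next result shows that, for every decision problem with bounded loss, the correlation is worth at most a constant factor in the sample size.

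**Corollary 1.** *Under (A1.1)–(A2) and (B), there are constants $0<c_1<c_2$ such that, on $\Theta$,*
$$
\delta(\mathcal E_n,\mathcal W_{c_1n})\to0\qquad\text{and}\qquad\delta(\mathcal W_{c_2n},\mathcal E_n)\to0.
$$

**Proof.** Write $\mathcal I_0(g,v)=\langle g,\mathcal Jv\rangle_2$. By (2), $c^{-1}I\le\mathcal J\le cI$. Observing $Z$ is the same as observing
$$
\langle\theta_0,v\rangle_2+n^{-1/2}Z(\mathcal J^{-1}v),\qquad v\in\mathcal H.
$$
This process has mean $\langle\theta,v\rangle_2$ and covariance operator $n^{-1}\mathcal J^{-1}$. Adding independent Gaussian noise therefore turns $\mathcal S_n(\theta_0)$ into $\mathcal W_{n/c}$, and $\mathcal W_{cn}$ into $\mathcal S_n(\theta_0)$.

For each assertion, split the given experiment into two independent halves. Obtain $\theta_0$ from the first half by Lemma 2 with $\varrho>1/4$. Apply the comparison just made, together with Theorem 1, to the second half. □

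Consider any subsets $\Theta_n\subset\Theta$ and any losses with values in $[0,1]$, both of which may depend on $n$. Up to $o(1)$, the minimax risk for longitudinal data lies between the minimax risks in $\mathcal W_{c_2n}$ and $\mathcal W_{c_1n}$. The same transfer applies to the errors of tests and to the coverage and size of confidence regions. Rates in probability for surfaces, functionals or eigenfunctions can thus be derived in a model with independent noise. The kernels are common to all of $\Theta$, so adaptive procedures transfer as well.

### 3.2. Asymptotic distribution of a covariance estimator

Theorem 1 also transfers constants. Suppose that the $f_k$ are continuous, and let $s\ne t$ be interior points of $\mathcal T$. With $\Omega=\theta[T]^{-1}$, define
$$
w_\theta(s,t)=\sum_k\pi_k\sum_{j\ne l}\int(\Omega_{jj}\Omega_{ll}+\Omega_{jl}^2)\,f_k(T)\,dT_{-jl},
$$
where $T_j=s$, $T_l=t$, and the integral is over the remaining times. Let $\lambda_2(s,t)$ be the same expression with $\Omega_{jj}\Omega_{ll}+\Omega_{jl}^2$ replaced by one. If all pairs of times have a common density, $\lambda_2$ is $E\{N(N-1)\}$ times that density.

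Let $K$ be a bounded kernel on $\mathbb R^{2d}$ with compact support and integral one. Put
$$
K_h(x,y)=K\Big(\frac{x-s}h,\frac{y-t}h\Big),\qquad C_h(s,t)=h^{-2d}\int K_hC.
$$
For $d=1$ and Gaussian data, the smoothers of raw covariances in [21] have asymptotic variance $\|K\|_2^2\{V(s)V(t)+C(s,t)^2\}/\{nh^2\lambda_2(s,t)\}$.

**Corollary 2.** *Assume (A1.1)–(A2) and (B), let the $f_k$ be continuous, and let $h\to0$. For interior points $s\ne t$ there is a randomized estimator $\hat C$ such that, for every $\theta\in\Theta$,*
$$
\sqrt{nh^{2d}}\,\{\hat C-C_h(s,t)\}\xrightarrow{\ \mathcal D\ }N\big(0,\ \|K\|_2^2/w_\theta(s,t)\big).
$$
*With $\rho=C(s,t)/\{V(s)V(t)\}^{1/2}$,*
$$
\frac1{w_\theta(s,t)}\le\Big(\frac{1-\rho^2}{1+\rho^2}\Big)^2\,\frac{V(s)V(t)+C(s,t)^2}{\lambda_2(s,t)}. \tag{15}
$$

**Proof.** Fix $\theta_0$ and put $w=w_{\theta_0}(s,t)$. Let $v_h\in\mathcal H$ satisfy $\mathcal I_0(g,v_h)=\int K_hg_3$ for all $g$. In $\mathcal S_n(\theta_0)$, the statistic $\int K_hC_0+n^{-1/2}Z(v_h)$ is normal with mean $\int K_hC$ and variance $\mathcal I_0(v_h)/n$. Here $C_0$ is the third component of $\theta_0$.

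Put $k_h=(0,0,K_h(x,y)+K_h(y,x))$. With $\Omega$ evaluated at $\theta_0$,
$$
\mathcal I_0(g,k_h)=E\sum_{j\ne l}K_h(T_j,T_l)\,(\Omega\,g[T]\,\Omega)_{jl}.
$$
In the $(j,l)$ summand, the entries $(j,l)$ and $(l,j)$ of $g[T]$ together have coefficient $\Omega_{jj}\Omega_{ll}+\Omega_{jl}^2$. Their total contribution is $\int K_hg_3w_{\theta_0}$. Every other entry involves at most one of $T_j$ and $T_l$, and by the Cauchy–Schwarz inequality contributes at most $ch^{3d/2}\|g\|_2$.

The functions $w_{\theta_0}$ are equicontinuous and bounded away from zero. Hence, uniformly in $\theta_0$ and $g$,
$$
\mathcal I_0(g,k_h)=w\int K_hg_3+o(h^d)\|g\|_2.
$$
It follows that $\|k_h-wv_h\|_2=o(h^d)$. Taking $g=k_h$ gives $\mathcal I_0(k_h)=\{w+o(1)\}h^{2d}\|K\|_2^2$. Therefore
$$
\mathcal I_0(v_h)=\{w^{-1}+o(1)\}h^{2d}\|K\|_2^2.
$$

Now compute $\theta_0=\hat\theta$ from $n'=o(n)$ subjects, as in the proof of Theorem 2. Apply the kernel of Theorem 1 to the other subjects, and let $\hat C$ be $h^{-2d}$ times the statistic above. Since $w_{\hat\theta}(s,t)\to w_\theta(s,t)$ in probability, the limit law follows.

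For (15), let $\Omega'$ be the $\{j,l\}$ block of $\Omega$, and let $D$ be the $2\times2$ matrix with zero diagonal and unit off-diagonal entries. Then
$$
\Omega_{jj}\Omega_{ll}+\Omega_{jl}^2=\tfrac12\operatorname{tr}(\Omega'D\Omega'D),
$$
which is increasing in $\Omega'$ for the positive semidefinite order. The matrix $\Omega'$ is the inverse of a conditional covariance of $(Y_j,Y_l)$, so it dominates the inverse of their marginal covariance. At that inverse the expression equals $\{V(s)V(t)+C(s,t)^2\}/\{V(s)V(t)-C(s,t)^2\}^2$. Integrating over the design gives (15). □

In the simulation model of [21], $\rho=1/2$, so the variance is at most $0.36$ times that of the kernel smoother.

## 4. Failure of equivalence under weaker smoothness

For the covariance, the usual counterexamples with independent signs on a fine grid are not available, because they are not positive semidefinite. We use products of signs instead.

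**Theorem 3.** *Assume (A1.1)–(A2). If $\alpha\le d/2$ or $\beta\le d$, then $\liminf_n\delta(\mathcal E_n,\mathcal G_n)>0$ on $\Theta$, for every $L>0$.*

**Proof.** Take $\theta_0=(0,\sigma_0^2,0)$. Then $\theta_0[T]=\sigma_0^2I$, and $\mathcal I_0$ is a sum of weighted squared $L^2$ norms of the three components. Functions with disjoint supports, or in different components, are orthogonal for $\mathcal I_0$.

Fix a small $\lambda\in(0,1)$ and put $A=c_0\sqrt\lambda$, with $c_0\le1$ chosen below. Constants do not depend on $\lambda$, and $n$ is large given $\lambda$. A *bump* on a cube is a rescaled copy of a fixed smooth nonnegative function of height one, supported in the interior of the cube.

*The alternatives.* If $\alpha\le d/2$, divide $\mathcal T$ into $M\sim n/\lambda$ congruent cubes with bumps $\psi_k$. For $u\in\{\pm1\}^M$ take
$$
\mu=An^{-1/2}\sum_ku_k\psi_k,\qquad C=0,\qquad\sigma=\sigma_0.
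$$
Then $\|\mu\|_\alpha\le cAn^{-1/2}M^{1/2}\le cc_0$. Put $g_k=(\psi_k,0,0)$, $\omega_k=u_k$ and $g'=0$.

Otherwise $\beta\le d$. Divide $\mathcal T$ into $2Q$ congruent cubes, with $M=Q^2\sim n/\lambda$, and call their bumps $\psi_1,\dots,\psi_Q,\psi'_1,\dots,\psi'_Q$. For $u,v\in\{\pm1\}^Q$ put $e=\sum u_k\psi_k$ and $e'=\sum v_l\psi'_l$, and take
$$
\mu=0,\qquad C=An^{-1/2}(e+e')\otimes(e+e'),\qquad\sigma=\sigma_0.
$$
This is a covariance function, and $\|C\|_\beta\le cAn^{-1/2}Q\le cc_0$. Put
$$
g_{kl}=(0,0,\psi_k\otimes\psi'_l+\psi'_l\otimes\psi_k),\qquad\omega_{kl}=u_kv_l,\qquad g'=(0,\ e^2+e'^2,\ e\otimes e+e'\otimes e').
$$

In both cases $\theta\in\Theta$ if $c_0$ is small. With $\iota$ running over $M$ indices,
$$
g=\theta-\theta_0=An^{-1/2}\Big(\sum_\iota\omega_\iota g_\iota+g'\Big),\qquad\|g\|_\infty\le An^{-1/2}.
$$
The $g_\iota$ are orthogonal to each other and to $g'$, and $\mathcal I_0(g_\iota)\asymp1/M$. The change $u\mapsto-u$ reverses every $\omega_\iota$ and fixes $g'$.

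Give the signs the uniform prior, and write $\bar E$ for the prior average. An action is a vector $z\in\{\pm1\}^M$, and its gain is
$$
F=\sin\Big(M^{-1/2}\sum_\iota z_\iota\omega_\iota\Big).
$$

*The Gaussian experiment.* In $\mathcal S_n(\theta_0)$ the variables $Z(g_\iota)/\mathcal I_0(g_\iota)^{1/2}$ are independent $N(A\omega_\iota\mathcal I_0(g_\iota)^{1/2},1)$. Let $z_\iota$ be their signs. Then the $z_\iota\omega_\iota$ are independent signs with means $m_\iota\asymp AM^{-1/2}$. The expected gain is
$$
\operatorname{Im}\prod_\iota\{\cos M^{-1/2}+\mathrm i\,m_\iota\sin M^{-1/2}\}=e^{-1/2}\sin\Big(M^{-1/2}\sum_\iota m_\iota\Big)+o(1).
$$
For small $\lambda$ this is at least $A/c$. By (12), the same gain is available in $\mathcal G_n$ up to $o(1)$.

*The longitudinal experiment.* Let $\prod_i(1+r_i)$ be the likelihood ratio of $\theta$ to $\theta_0$. The normal likelihood ratio is a smooth $L^2$-valued function of its parameters near $\theta_0$. So under $\theta_0$ the $r_i$ are independent and centred, with
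$$
Er_i^2\le cA^2/n,\qquad E(r_i-\ell_{g,i})^2\le cA^4/n^2.
$$
By orthogonality of the products of distinct $r_i$,
$$
E\Big\{\prod_i(1+r_i)-1-\sum_ir_i\Big\}^2=(1+Er_1^2)^n-1-nEr_1^2\le cA^4.
$$
Hence the likelihood ratio equals $1+\sum_i\ell_{g,i}$ up to an error of $L^2$ norm at most $cA^2$.

Consider any decision rule $z$, possibly randomized. For fixed $z$, the gain is odd under $u\mapsto-u$. The constant term and the term from $g'$ therefore vanish under $\bar E$. The Bayes gain is at most
$$
A\sum_\iota E_{\theta_0}\big\{|S_\iota|\,|\bar E(F\omega_\iota)|\big\}+cA^2,\qquad S_\iota=n^{-1/2}\sum_i\ell_{g_\iota,i}. \tag{16}
$$
The score $\ell_{g_\iota,i}$ vanishes unless subject $i$ visits the cube, or both of the cubes, indexed by $\iota$. This has probability at most $c/M$. Thus $E_{\theta_0}|S_\iota|\le c\sqrt n/M$.

We claim that $|\bar E(F\omega_\iota)|\le2M^{-1/2}$ for every $z$. In the first case this follows from the Lipschitz property of the sine. In the second case, write the argument of the sine as
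$$
x+(z_{kl}u_kv_l+u_kR+v_lR')/Q,\qquad R=\sum_{l'\ne l}z_{kl'}v_{l'},\quad R'=\sum_{k'\ne k}z_{k'l}u_{k'},
$$
where $x$ involves neither $u_k$ nor $v_l$. Dropping $z_{kl}u_kv_l$ changes $F$ by at most $1/Q$. The average of $u_kv_lF$ over $(u_k,v_l)$ then becomes
$$
-\sin x\,\sin(R/Q)\sin(R'/Q).
$$
This is at most $|RR'|/Q^2$ in absolute value, and $\bar E|RR'|\le Q$. The claim follows.

Consequently (16) is at most $cA\sqrt{n/M}+cA^2\le cA\sqrt\lambda$. For small $\lambda$, this is less than half the gain available in $\mathcal G_n$. The Bayes risks for the loss $(1-F)/2$ thus differ by an amount bounded away from zero, which proves the theorem. □

## 5. Discussion

Theorems 2 and 3 show that, under (A1.1)–(A2), sparse longitudinal data are asymptotically equivalent to the white noise model $\mathcal G_n$ exactly when $\alpha>d/2$ and $\beta>d$. In that range, the resemblance to independent data found for kernel smoothers in [21] has two parts. Up to constant factors in the sample size it holds for every decision problem with bounded loss, by Corollary 1. The constants themselves depend on the correlation through $\mathcal I_0$, and Corollary 2 shows that this dependence can be exploited.

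The proofs of Theorems 1 and 2 use the parameter set only through its total boundedness, the bounds on the eigenvalues of $\theta[T]$, and (3). They therefore also cover an unknown error variance function that lies in a Hölder ball of order $\alpha$ and is bounded away from zero.

The remaining assumptions are real restrictions of these results. The process and errors are Gaussian, the design law is known, and the number of visits is bounded. When the number of visits grows with $n$, the constants in (2) are no longer uniform, and we have not determined the range of equivalence. The Markov kernels involve stochastic integrals of large matrices and are not proposed as algorithms. Equivalence also says nothing about unbounded losses without a separate uniform integrability argument.
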